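\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\As}{A^\star}
\newcommand{\Gs}{\Gamma^\star}
\newcommand{\Ss}{\Sigma^\star}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hAs}{\widehat{A}^\star}
\newcommand{\hSs}{\widehat{\Sigma}^\star}
\newcommand{\tod}{\xrightarrow{\ d\ }}

\title{Prediction regions through inverse regression:\\
a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
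\maketitle

\begin{abstract}
Inverse regression estimates the slope of a Gaussian linear model by
regressing the covariates on the response and transforming the result.
Devijver and Perthame obtained the asymptotic normality of this estimator by
a matrix $\Delta$-method, and deduced confidence and prediction regions. We
give a shorter proof. The estimator is a matrix fraction with its denominator
on the left, the true slope is a fraction with its denominator on the right,
and clearing both denominators gives the estimation error exactly. No
derivative or remainder appears, and the asymptotic covariance is found by
expanding one square. We also correct the normalisation and the covariance
formula printed in their preprint, and determine when this covariance is
invertible.
\end{abstract}

\section{Introduction}

Consider a response $Y\in\R^L$ and a centered Gaussian vector of covariates
$X\in\R^D$, related by the linear model
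\[
Y=\As X+\varepsilon ,
\]
where the noise $\varepsilon\sim\Nor_L(0,\Ss)$ is independent of $X$. From $N$
observations, one wishes to estimate the $L\times D$ slope $\As$ and to predict
new responses with a prescribed level of confidence.

Least squares requires the inverse of a $D\times D$ Gram matrix, which is
costly for large $D$ and does not exist for $D>N$. Inverse regression works
with the law of $X$ given $Y$ instead. This idea underlies sliced inverse
regression \cite{Li} and the mixture models of \cite{DFH}. In the linear model
it yields estimators of $\As$, studied in \cite{CFR} for a scalar response and
in \cite{MR}, with rates of convergence, for a multivariate one.

The limiting distribution was investigated by Devijver and Perthame
\cite{DP}. Their key result \cite[Theorem~3]{DP} states that the inverse
regression estimator $\hAs$ is asymptotically normal, that its explicit
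asymptotic covariance is consistently estimated by plug-in, and that the
associated quadratic form has a $\chi^2_{DL}$ limit. Their confidence and
prediction regions \cite[Theorems~4 and~5]{DP} rest on it. Their proof, the
only earlier one we know of, differentiates the map from the inverse slope to
the forward slope through a Neumann series, discards a Taylor remainder, and
evaluates six variance and covariance terms with the calculus of matrix normal
distributions.

In this paper, we replace these steps by a cross-multiplication. The forward
slope has two classical expressions, familiar as the two forms of the Kalman
gain \cite[Chapter~4]{LSZ}. We use one for $\hAs$ and the other for $\As$. Once
the denominators are cleared, the error consists of exactly two terms.
Slutsky's lemma then gives the limit, and its variance is the squared norm of a
difference of two matrices. Exact identities of this kind are well known in
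perturbation theory. Ours could also be extracted from Wedin's decomposition of
the difference of two pseudo-inverses \cite[Theorem~2.1]{Wedin}, and the
identity for the difference of two ordinary inverses is used in \cite{MR} to
bound the error of inverse regression estimators. Our contribution is the
resulting proof of the limit theorem, which relies on none of these works.

The statement printed in \cite{DP} needs three corrections, whatever the proof.
The quadratic form must be scaled by $N$ rather than $\sqrt N$. The expanded
formula for the covariance contains slips that can make it negative. Finally,
the $\chi^2$ limit tacitly assumes that the covariance is invertible, and can
fail otherwise. We prove the corrected statement for all $D$ and $L$, and
justify each correction in the appendix. Numbering and comments refer to the
preprint \cite{DP}. We have not compared its formulae and proofs with those of
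the journal version \cite{DPj}, which also considers elliptical distributions.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} contains
the limit theorem with its entire proof, and Section~\ref{sec:regions} derives
the regions. A brief discussion follows in Section~\ref{sec:conclusion}.

\section{Inverse regression model}\label{sec:model}

The dimensions $D,L\geq1$ are arbitrary and fixed, and limits are taken as
$N\to\infty$.

\subsection{Inverse and forward parameters}

The observations $(X_i,Y_i)$ are independent and follow the inverse model
\begin{equation}\label{eq:model}
Y_i\sim\Nor_L(0,\Gamma),\qquad X_i=AY_i+e_i,\qquad e_i\sim\Nor_D(0,\Sigma),
\end{equation}
where $e_i$ is independent of $Y_i$, $A\in\R^{D\times L}$, and $\Gamma$ and
$\Sigma$ are positive definite. In \cite{DP} the matrix $\Sigma$ is diagonal,
which we do not need. The forward parameters are
\begin{equation}\label{eq:forward}
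\Gs=\Sigma+A\Gamma A^\top,\qquad
\Ss=(\Gamma^{-1}+A^\top\Sigma^{-1}A)^{-1},\qquad
\As=\Ss A^\top\Sigma^{-1}.
\end{equation}
Indeed, $X_i\sim\Nor_D(0,\Gs)$, and the vector
\[
\varepsilon_i=Y_i-\As X_i=\Ss(\Gamma^{-1}Y_i-A^\top\Sigma^{-1}e_i)
\]
has law $\Nor_L(0,\Ss)$ and is uncorrelated with $X_i$, hence independent of
it. By symmetry between $X$ and $Y$, every forward model arises in this way.
Computing $\E(Y_iX_i^\top)$ in the two models gives
\begin{equation}\label{eq:normal}
\As\Gs=\Gamma A^\top .
\end{equation}

\subsection{Estimation and prediction}

For $N\geq L$, the matrix $S=\sum_{i=1}^N Y_iY_i^\top$ is almost surely
invertible, and the least squares estimator of $A$ is
$\hA=\bigl(\sum_{i=1}^N X_iY_i^\top\bigr)S^{-1}$. As in \cite[Section~3]{DP},
the matrices $\Gamma$ and $\Sigma$ are taken to be known, so the forward
estimators are
\begin{equation}\label{eq:est}
\hSs=(\Gamma^{-1}+\hA^\top\Sigma^{-1}\hA)^{-1},\qquad
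\hAs=\hSs\hA^\top\Sigma^{-1}.
\end{equation}
The response at a new profile $x\in\R^D$ is predicted by $\hAs x$. The variant
in which $\Gamma$ and $\Sigma$ are estimated too is treated in
Appendix~\ref{app:estimated}.

\section{Theoretical study of the estimator}\label{sec:theory}

\subsection{Vectorization and Slutsky's lemma}

We write $\vect(U)$ for the vector of stacked columns of a matrix $U$,
$\|U\|$ for its Frobenius norm, and $\otimes$ for the Kronecker product. Thus
\[
\vect(U)^\top\vect(V)=\tr(U^\top V),\qquad
\vect(PUQ)=(Q^\top\otimes P)\vect(U).
\]
The commutation matrix $T$ is defined by $T\vect(U)=\vect(U^\top)$ for
$U\in\R^{L\times D}$.

Besides the law of large numbers and the central limit theorem, we use
Slutsky's lemma in the following form \cite[Theorems~2.3 and~2.7]{vdV}. If
$\xi_N\tod\xi$, if $\eta_N$ tends in probability to a constant $c$, and if $f$
is continuous at every point $(z,c)$, then $f(\xi_N,\eta_N)\tod f(\xi,c)$.

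\subsection[Asymptotic normality of the forward slope]{Asymptotic normality of $\hAs$}

Let $H=\hA-A$ be the error of the inverse regression. Its behaviour is
classical.

\begin{prop}[Limiting distribution of $\hA$]\label{prop:ls}
We have $\sqrt N H\tod Z$, where $Z$ is a centered Gaussian matrix whose
entries have the same covariances as those of $e_1Y_1^\top\Gamma^{-1}$. In
particular, $\hA\to A$ in probability.
\end{prop}

\begin{proof}
Write $\sqrt N H=\bigl(N^{-1/2}\sum_{i=1}^N e_iY_i^\top\bigr)(S/N)^{-1}$. The
central limit theorem applies to the first factor, and $S/N\to\Gamma$ by the
law of large numbers.
\end{proof}

The error of the forward regression is an explicit function of $H$.

\begin{lemma}[Exact error of $\hAs$]\label{lem:exact}
Whatever the value of $\hA$,
\[
\hAs-\As=\hSs\bigl(H^\top-\hA^\top\Sigma^{-1}H\Gamma A^\top\bigr)(\Gs)^{-1}.
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:est} for $\hAs$ and \eqref{eq:normal} for $\As$:
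\begin{align*}
(\hSs)^{-1}(\hAs-\As)\Gs
&=\hA^\top\Sigma^{-1}(\Sigma+A\Gamma A^\top)
 -(\Gamma^{-1}+\hA^\top\Sigma^{-1}\hA)\Gamma A^\top\\
&=H^\top-\hA^\top\Sigma^{-1}H\Gamma A^\top .\qedhere
\end{align*}
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Asymptotic normality of $\hAs$]\label{thm:main}
Under model \eqref{eq:model}, with $\Gs$ and $\Ss$ viewed as functions of $A$
through \eqref{eq:forward}, set
\begin{align}
\Lambda(A)&=\Sigma\otimes\Gamma^{-1}
 +(A\Gamma A^\top)\otimes(A^\top\Sigma^{-1}A)-2(A\otimes A^\top)T,
 \label{eq:Lambda}\\
\Theta(A)&=\bigl((\Gs)^{-1}\otimes\Ss\bigr)\,\Lambda(A)\,
 \bigl((\Gs)^{-1}\otimes\Ss\bigr).\label{eq:Theta}
\end{align}
Then, for every $A$,
\begin{equation}\label{eq:clt}
\sqrt N\,\vect(\hAs-\As)\tod\Nor_{DL}\bigl(0,\Theta(A)\bigr),
\end{equation}
and $\Theta(\hA)\to\Theta(A)$ in probability. If $\Theta(A)$ is invertible,
then so is $\Theta(\hA)$ with probability tending to one, and
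\begin{equation}\label{eq:wald}
N\,\vect(\hAs-\As)^\top\,\Theta(\hA)^{-1}\,\vect(\hAs-\As)\tod\chi^2_{DL}.
\end{equation}
\end{theorem}

\begin{proof}
The matrix $\hSs$ is a continuous function of $\hA$. Hence
Lemma~\ref{lem:exact}, Proposition~\ref{prop:ls} and Slutsky's lemma give
\[
\sqrt N(\hAs-\As)\tod\Ss V(\Gs)^{-1},\qquad
V=Z^\top-A^\top\Sigma^{-1}Z\Gamma A^\top .
\]
As $V$ is centered Gaussian, \eqref{eq:clt} follows if $\vect(V)$ has
covariance $\Lambda(A)$.

Fix $U\in\R^{L\times D}$. Replacing $Z$ by $e_1Y_1^\top\Gamma^{-1}$ preserves
the variance of $\tr(U^\top V)$, and turns this variable into
$e_1^\top(U^\top\Gamma^{-1}-\Sigma^{-1}AUA)Y_1$. By independence,
$\Var(e_1^\top MY_1)=\|\Sigma^{1/2}M\Gamma^{1/2}\|^2$ for any fixed $M$.
Therefore
\begin{align}
\Var\tr(U^\top V)
&=\bigl\|\Sigma^{1/2}U^\top\Gamma^{-1/2}
   -\Sigma^{-1/2}AUA\Gamma^{1/2}\bigr\|^2\label{eq:square}\\
&=\tr(U^\top\Gamma^{-1}U\Sigma)
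 +\tr(U^\top A^\top\Sigma^{-1}A\,U\,A\Gamma A^\top)
 -2\tr(U^\top A^\top U^\top A^\top).\nonumber
\end{align}
Term by term, this is $\vect(U)^\top\Lambda(A)\vect(U)$. The matrix
$\Lambda(A)$ is symmetric, since the bilinear form of $(A\otimes A^\top)T$ is
$(U,U')\mapsto\tr(UAU'A)$. So it is the covariance of $\vect(V)$.

Finally, $\Theta$ is continuous, so $\Theta(\hA)\to\Theta(A)$ in probability.
Inversion is continuous on the open set of invertible matrices, so
\eqref{eq:wald} follows from \eqref{eq:clt} by Slutsky's lemma.
\end{proof}

Up to normalisation, $\Theta(A)$ is the covariance that \cite{DP} defines
through a differential; see Appendix~\ref{app:compare}. As a by-product, the
square \eqref{eq:square} tells us when it is invertible.

\begin{prop}[Invertibility of $\Theta(A)$]\label{prop:inv}
Let $s_1,\dots,s_r$, with $r=\min(D,L)$, be the singular values of
$B=\Sigma^{-1/2}A\Gamma^{1/2}$. Then $\Theta(A)$ is invertible if and only if
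$s_is_j\neq1$ for all $1\leq i\leq j\leq r$.
\end{prop}

This criterion is proved in Appendix~\ref{app:inv}. The example in
Appendix~\ref{app:scalar} shows that \eqref{eq:wald} can be false when it is
not met.

\section{Confidence regions and prediction regions}\label{sec:regions}

We now recover Theorems~4 and~5 of \cite{DP}. Fix $\alpha\in(0,1)$, and let
$\chi^2_k(1-\alpha)$ be the quantile of order $1-\alpha$ of the $\chi^2_k$
distribution.

\subsection[Confidence regions for the slope]{Confidence regions for $\As$}

\begin{theorem}[Confidence region]\label{thm:conf}
Under model \eqref{eq:model}, assume that $\Theta(A)$ is invertible, and let
\[
\mathcal R_\alpha=\bigl\{a\in\R^{L\times D}:\
N\vect(a-\hAs)^\top\Theta(A)^{-1}\vect(a-\hAs)\leq\chi^2_{DL}(1-\alpha)\bigr\}.
\]
Then $P(\As\in\mathcal R_\alpha)\to1-\alpha$. The same holds with $\Theta(\hA)$
in place of $\Theta(A)$.
\end{theorem}

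\begin{proof}
At $a=\As$, the quadratic form tends in distribution to $\chi^2_{DL}$, by
\eqref{eq:clt} in the first case and by \eqref{eq:wald} in the second. This
limit has no atom.
\end{proof}

\subsection{Prediction regions}

By \eqref{eq:clt}, the asymptotic covariance of $\sqrt N(\hAs-\As)x$ is
\[
\Omega(x)=(x^\top\otimes I_L)\,\Theta(A)\,(x\otimes I_L).
\]

\begin{theorem}[Prediction region]\label{thm:pred}
Under model \eqref{eq:model}, let
\[
\mathcal{PR}_\alpha(x)=\bigl\{y\in\R^L:\
(y-\hAs x)^\top\bigl(\Ss+\Omega(x)/N\bigr)^{-1}(y-\hAs x)
\leq\chi^2_L(1-\alpha)\bigr\}.
\]
For every $A$, the probability that $Y_{N+1}\in\mathcal{PR}_\alpha(X_{N+1})$
tends to $1-\alpha$, both unconditionally and given $X_{N+1}=x$, for any $x$.
The same holds when $\Ss$ and $\Omega(x)$ are evaluated at $\hA$.
\end{theorem}

\begin{proof}
Given $X_{N+1}=x$, the residual $Y_{N+1}-\hAs x=\varepsilon_{N+1}-(\hAs-\As)x$
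tends in distribution to $\Nor_L(0,\Ss)$. The positive definite matrix
$\Ss+\Omega(x)/N$ tends to $\Ss$, and so does its plug-in version, in
probability. By Slutsky's lemma, the quadratic form tends in distribution to
$\chi^2_L$. This gives the conditional statement, and dominated convergence
gives the other.
\end{proof}

The region can be computed without forming $\Theta(A)$ or $T$. Let
$v=(\Gs)^{-1}x$, which equals $\Sigma^{-1}(x-A\As x)$ by \eqref{eq:forward} and
\eqref{eq:normal}, and let $w=A^\top v$. Taking $U=\Ss uv^\top$ with
$u\in\R^L$ in \eqref{eq:square} yields $u^\top\Omega(x)u$, whence
\[
\Omega(x)=\Ss\bigl[(v^\top\Sigma v)\,\Gamma^{-1}
 +(w^\top\Gamma w)\,A^\top\Sigma^{-1}A-2ww^\top\bigr]\Ss .
\]

\section{Conclusion and further discussion}\label{sec:conclusion}

The limit theorem for inverse regression, and with it the confidence and
prediction regions, follows from the identity of Lemma~\ref{lem:exact} and the
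square \eqref{eq:square}. As in \cite{DP}, the dimensions are fixed, and no
claim is made when $D$ grows with $N$.

The proof of Theorem~\ref{thm:main} makes little use of normality. It needs
only that the pairs $(Y_i,e_i)$ are independent and identically distributed,
that $\E(Y_1Y_1^\top)=\Gamma$, and that $\vect(e_1Y_1^\top)$ is centered with
covariance $\Gamma\otimes\Sigma$. It thus applies whenever $Y_1$ and $e_1$ are
independent and centered, with covariances $\Gamma$ and $\Sigma$. If they are
instead uncorrelated and jointly elliptical with finite fourth moments, these
moments are a constant multiple of the Gaussian ones, and $\Theta(A)$ is
multiplied by that constant. The $\chi^2_L$ quantile in
Theorem~\ref{thm:pred}, however, does rely on the normality of
$\varepsilon_{N+1}$.

\appendix

\section{Details for the complementary results}

The proofs of Theorems~\ref{thm:main}--\ref{thm:pred} use nothing from the
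appendices.

\subsection{Proof of Proposition~\ref{prop:inv}}\label{app:inv}

\begin{proof}
Substituting $U=\Gamma^{1/2}G\Sigma^{-1/2}$ turns \eqref{eq:square} into
$\|G^\top-BGB\|^2$. So $\Theta(A)$ is singular exactly when $G^\top=BGB$ has a
nonzero solution $G\in\R^{L\times D}$. In orthonormal bases of singular vectors
of $B$, this equation says that $G_{ij}=s_is_jG_{ji}$ for $i,j\leq r$, and that
all other entries vanish. It implies $G_{ij}=(s_is_j)^2G_{ij}$, so $G=0$ if no
product $s_is_j$ equals $1$. If $s_is_j=1$, a nonzero solution is given by
$G_{ij}=G_{ji}=1$ and zeros elsewhere.
\end{proof}

\subsection{Comparison with the original normalisation}\label{app:compare}

Let $g$ be the map $A\mapsto\As$. The matrix called $\Theta(A)$ in \cite{DP} is
defined there as the covariance of $\vect(Dg(A)\cdot H)$. It depends on $N$,
and we denote it by $\Theta_N(A)$. Applying Lemma~\ref{lem:exact} with
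$\hA=A+hM$ and letting $h\to0$ gives
\[
Dg(A)\cdot M=\Ss\bigl(M^\top-A^\top\Sigma^{-1}M\Gamma A^\top\bigr)(\Gs)^{-1}.
\]
Our matrix \eqref{eq:Theta} is therefore the covariance of
$\vect(Dg(A)\cdot Z)$, where $\vect(Z)$ has covariance
$\Gamma^{-1}\otimes\Sigma$. Given the responses,
$\vect(H)=\sum_i(S^{-1}Y_i)\otimes e_i$ is centered with covariance
$S^{-1}\otimes\Sigma$. For $N>L+1$, the Wishart matrix $S$ satisfies
$\E(S^{-1})=\Gamma^{-1}/(N-L-1)$ \cite[Chapter~3]{GN}. Hence
\[
\Theta_N(A)=\frac{\Theta(A)}{N-L-1}.
\]
The regions of \cite{DP} are written with $\Theta_N$. This amounts to replacing
$N$ by $N-L-1$ in Theorems~\ref{thm:conf} and~\ref{thm:pred}, which leaves
their proofs unchanged. The factor $\sqrt N$ in \cite[Equation~(15)]{DP} fits
neither normalisation: by \eqref{eq:wald}, the resulting statistic tends in
probability to $0$ with $\Theta$, and to infinity with $\Theta_N$.

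\subsection{Estimated covariance matrices}\label{app:estimated}

The estimator introduced in \cite[Equation~(9)]{DP}, before $\Gamma$ and
$\Sigma$ are assumed known, is handled in the same way. Let $\Sigma$ be
diagonal, write $\diag$ for the diagonal part of a matrix, and put
\[
\hG=\frac{S}{N-1},\qquad
\hS=\frac1{N-1}\diag\sum_{i=1}^N(X_i-\hA Y_i)(X_i-\hA Y_i)^\top .
\]
Define $\widetilde\Sigma^\star$ and $\widetilde A^\star$ by \eqref{eq:est},
with $\hG$ and $\hS$ in place of $\Gamma$ and $\Sigma$.

\begin{prop}[Asymptotic normality of $\widetilde A^\star$]
Theorem~\ref{thm:main} holds for $\widetilde A^\star$, with the covariance
estimated at $(\hG,\hA,\hS)$, once $\Lambda$ is replaced by the symmetric
matrix $\widetilde\Lambda$ such that, for all $U\in\R^{L\times D}$,
\[
\vect(U)^\top(\widetilde\Lambda-\Lambda)\vect(U)
=\tr(U^\top\Gamma^{-1}UA\Gamma A^\top)+\tr(UAUA)+2\sum_{j=1}^D(AU)_{jj}^2 .
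\]
Moreover, $\widetilde\Lambda$ is invertible for every $A$.
\end{prop}

\begin{proof}
The cross-multiplication of Lemma~\ref{lem:exact} now gives
\[
(\widetilde\Sigma^\star)^{-1}(\widetilde A^\star-\As)\Gs
=\bigl(H^\top-\hA^\top\hS^{-1}H\Gamma A^\top\bigr)
+\hG^{-1}(\hG-\Gamma)A^\top-\hA^\top\hS^{-1}(\hS-\Sigma).
\]
We have $(N-1)\hS=\diag\bigl(\sum_ie_ie_i^\top-HSH^\top\bigr)$, and $HSH^\top$
is bounded in probability. By the central limit theorem,
$\sqrt N(H,\hG-\Gamma,\hS-\Sigma)$ therefore has a centered Gaussian limit with
the covariances of
\[
\bigl(e_1Y_1^\top\Gamma^{-1},\ Y_1Y_1^\top-\Gamma,\
\diag(e_1e_1^\top)-\Sigma\bigr).
\]
These three blocks are uncorrelated, because $e_1$ and $Y_1$ are independent
and centered. Slutsky's lemma gives asymptotic normality, with the variance
\eqref{eq:square} increased by
\[
\Var(Y_1^\top\Gamma^{-1}UAY_1)
+\Var\Bigl(\sum_j(AU)_{jj}\frac{e_{1j}^2}{\Sigma_{jj}}\Bigr)
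=\tfrac12\|GB+B^\top G^\top\|^2+2\sum_j(AU)_{jj}^2 .
\]
Here $G$ is as in Appendix~\ref{app:inv}, and we used
$\Var(\xi^\top M\xi)=\frac12\|M+M^\top\|^2$ for a standard Gaussian vector
$\xi$. Expanding the square gives the stated formula.

If the total variance vanishes, then $G^\top=BGB$ and $GB=-B^\top G^\top$. Thus
$(I_L+B^\top B)GB=0$, so $GB=0$ and $G=0$. This proves that
$\widetilde\Lambda$ is invertible. The remaining assertions follow by
continuity, as in Theorem~\ref{thm:main}.
\end{proof}

\section{Computation for a scalar response and a scalar covariate}
\label{app:scalar}

Take $D=L=1$, $\Sigma=1$ and $\Gamma=\gamma$, and put $t=\gamma A^2$. Then
$\Gs=1+t$, $\Ss=\gamma/(1+t)$ and $\As=\gamma A/(1+t)$.

\subsection{Asymptotic variance}

Formula \eqref{eq:Theta} becomes
\[
\Theta(A)=\frac{\gamma(1-t)^2}{(1+t)^4},
\]
in agreement with the separate univariate computation in
\cite[Appendix~B]{DP}. The general formula \cite[Equation~(13)]{DP} gives
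$\gamma^3(1-2t-3t^2)/(1+t)^4$ instead, which is negative for $t>1/3$ and so
cannot be a variance. Its derivation has $\Gamma$ where $\Gamma^{-1}$ is needed,
and the wrong sign in front of the last cross-covariance.

\subsection{A singular case}

Let $\gamma=A=1$, so that $\Theta(A)=0$. Lemma~\ref{lem:exact} and the formula
above give
\[
\hAs-\As=-\frac{H^2}{2(1+\hA^2)},\qquad
\Theta(\hA)=\frac{H^2(1+\hA)^2}{(1+\hA^2)^4}.
\]
Almost surely $\Theta(\hA)\neq0$, and by Proposition~\ref{prop:ls},
\[
\frac{N(\hAs-\As)^2}{\Theta(\hA)}
=NH^2\,\frac{(1+\hA^2)^2}{4(1+\hA)^2}\tod\frac14\chi^2_1 .
\]
The invertibility assumption therefore cannot be dropped from
\eqref{eq:wald}. The limit $\frac14\chi^2_1$ is a known feature of Wald
statistics at points where the gradient vanishes; see \cite{DX}.

\end{document}
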